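# A Short Soundness Proof for LightDP

Claude

*Autonomous unpublished manuscript*

## Abstract

LightDP, a type system of Zhang and Kifer, reduces pure differential privacy to a bound on a cost counter in a nonprobabilistic program. Its original soundness proof compares the probabilities of individual memories. It therefore has to maximize costs over sets of executions, show that these maxima compose, and reindex sums over intermediate and final memories.

In this paper, we give a proof without those steps. One inequality between test functions is preserved by every well-typed command, and only sampling needs a calculation. We obtain the soundness theorem, its point-wise refinement and the privacy theorem, with unrestricted loops and no termination assumption. We work in LightDP's discrete semantics and under its side conditions, which we make explicit. In particular, we read its single-use rule as forbidding the distance of one random variable from mentioning another, and we show that the privacy theorem is false otherwise.

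**Keywords:** differential privacy; randomness alignment; type soundness.

## 1. Introduction

Proofs of differential privacy [5] are easy to get wrong, and a growing number of tools check them mechanically. Several of these tools use *randomness alignment*: the noise drawn on one input is shifted so that an adjacent input gives the same output, and each shift is charged to a privacy budget. LightDP [14] turned this technique into a type system, which ShadowDP [12] and CheckDP [13] later extended.

Every LightDP certificate rests on one theorem: if a program is well typed, its alignment is injective, and its cost counter ends at most $\epsilon$, then it is $\epsilon$-differentially private. Zhang and Kifer prove this through a point-wise bound, which uses the largest cost of any execution between two given memories. Such a bound is awkward to compose. Much of their argument goes into carrying it through sequences and loops, and then converting it into a bound on events.

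In this paper, we choose an induction hypothesis that composes directly. We weight each state by the exponential of the cost already paid, and compare expectations. The budget $\epsilon$ plays no part in the induction.

This paper makes the following contributions:

1. a self-contained proof of LightDP's soundness and privacy theorems, for discrete noise and under the side conditions of Section 3.3, which uses injectivity once, on a single sample (Section 4);
2. an extension of the privacy proof to continuous Laplace noise, when each alignment is a translation on countably many pieces (Section 5.1);
3. counterexamples to more permissive readings of the original statements (Sections 5.2 and 5.3).

The whole proof of the main theorems is in Section 4. Section 3 recalls the system.

## 2. Preliminaries and Illustrating Example

### 2.1 Distributions and Differential Privacy

A discrete sub-distribution is a nonnegative function with countable support and total mass at most 1. The missing mass represents nontermination. A randomized computation $M$ is *$\epsilon$-differentially private* if, for all adjacent inputs $a_1,a_2$ and all output sets $V$,

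$$\Pr[M(a_1)\in V]\le \exp(\epsilon)\,\Pr[M(a_2)\in V].$$

### 2.2 The Sparse Vector Method

The running example of [14] adds Laplace noise of scale $2/\epsilon$ to a threshold. It then adds noise of scale $4N/\epsilon$ to each query answer and reports whether the result reaches the noisy threshold. It stops after $N$ positive reports.

Suppose that adjacent inputs change each answer by at most 1. Shift the threshold noise by 1, the noise of each positive report by 2, and all other noise by 0. The adjacent execution then makes the same reports. A shift $d$ at scale $r$ costs $|d|/r$, so the total is at most $\epsilon/2+N\cdot\epsilon/(2N)=\epsilon$.

The cost of an iteration depends on the sample it draws, and the number of iterations is unbounded. A soundness proof therefore cannot charge each command its worst case.

### 2.3 Our Approach

We charge each sample at the moment it is drawn. If the sample $u$ has mass $\mu_r(u)$ and is shifted by $d_u$, then

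$$\mu_r(u)\exp(-|d_u|/r)\le\mu_r(u+d_u).$$

Thus the discounted mass of $u$ fits inside the mass of its aligned value. If distinct samples have distinct aligned values, the whole discounted distribution fits inside that of the adjacent execution. When this is expressed through test functions, it passes through sequences, branches and limits with no further calculation.

## 3. The LightDP Language

### 3.1 Syntax

There are normal variables $x$ and random variables $\eta$. Below, $r$ is a real constant, $b$ a Boolean, $\oplus\in\{+,-\}$, $\otimes\in\{\times,/\}$, and $\odot$ a comparison.

$$
\begin{aligned}
e &::= r \mid b \mid x \mid \eta \mid e\oplus e \mid e\otimes e \mid e\odot e \mid \neg e \mid e::e \mid e[e] \mid e\,?\,e:e\\
c &::= \mathtt{skip} \mid x:=e \mid \eta:=\mathtt{Lap}\ r \mid c;c \mid \mathtt{if}\ e\ \mathtt{then}\ c\ \mathtt{else}\ c \mid \mathtt{while}\ e\ \mathtt{do}\ c\\
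\tau &::= \mathtt{num}_d \mid \mathtt{num}_* \mid \mathtt{bool} \mid \mathtt{list}\ \tau \mid \tau\to\tau
\end{aligned}
$$

A program has the form $c;\mathtt{return}\ e$. The *distance* $d$ is a numeric expression giving the difference between a value in two executions.

A number of star type is a pair, consisting of a visible value and a *ghost* that stores its distance. Ghosts are written $\hat x$ or $\hat q[i]$. They are copied along with list entries, and source expressions cannot inspect them. A *memory* $m$ includes ghosts, and a *plain memory* $n$ does not.

### 3.2 Semantics

As in [14], $\mathtt{Lap}\ r$, with $r>0$, samples from a countable set of reals. Let $\mu_r$ be its mass function, extended by zero. Let $[\![c]\!]_n$ be the output sub-distribution of $c$ from $n$. For $g\ge0$, put

$$\mathsf E_c\,g(n)=\sum_{n'}[\![c]\!]_n(n')\,g(n').$$

In this notation the standard semantics [9] reads

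$$
\begin{aligned}
\mathsf E_{\mathtt{skip}}\,g&=g, &
\mathsf E_{x:=e}\,g(n)&=g(n[x\mapsto[\![e]\!]_n]),\\
\mathsf E_{c_1;c_2}\,g&=\mathsf E_{c_1}(\mathsf E_{c_2}\,g), &
\mathsf E_{\eta:=\mathtt{Lap}\,r}\,g(n)&=\textstyle\sum_u\mu_r(u)\,g(n[\eta\mapsto u]).
\end{aligned}
$$

A conditional behaves as the branch its guard selects. A loop is a least fixed point, so $\mathsf E_{\mathtt{while}\,e\,\mathtt{do}\,c}\,g=\sup_k\mathsf E_{w_k}g$, where

$$w_0=\mathtt{abort},\qquad w_{k+1}=\mathtt{if}\ e\ \mathtt{then}\ (c;w_k)\ \mathtt{else}\ \mathtt{skip},\qquad \mathsf E_{\mathtt{abort}}\,g=0.$$

### 3.3 Typing Rules and Target Language

Fix a typing environment $\Gamma$ and a global invariant $\Psi$. Write $\Gamma(\eta)=\mathtt{num}_{d_\eta}$. Distances that are equal under $\Psi$ are identified.

**Expressions.** Constants have type $\mathtt{num}_0$ or $\mathtt{bool}$, and variables have their types in $\Gamma$. A star-typed number is unpacked by taking its ghost as its distance. The remaining rules are as follows.

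| Expression | Premises | Type |
|---|---|---|
| $e_1\oplus e_2$ | $e_i:\mathtt{num}_{d_i}$ | $\mathtt{num}_{d_1\oplus d_2}$ |
| $e_1\otimes e_2$ | $e_i:\mathtt{num}_0$ | $\mathtt{num}_0$ |
| $e_1\odot e_2$ | $e_i:\mathtt{num}_{d_i}$ and $\Psi\Rightarrow\big(e_1\odot e_2\Leftrightarrow(e_1+d_1)\odot(e_2+d_2)\big)$ | $\mathtt{bool}$ |
| $\neg e$ | $e:\mathtt{bool}$ | $\mathtt{bool}$ |
| $e_1::e_2$ | $e_1:\tau$ and $e_2:\mathtt{list}\ \tau$ | $\mathtt{list}\ \tau$ |
| $e_1[e_2]$ | $e_1:\mathtt{list}\ \tau$ and $e_2:\mathtt{num}_0$ | $\tau$ |
| $e_1\,?\,e_2:e_3$ | $e_1:\mathtt{bool}$ and $e_2,e_3:\tau$ | $\tau$ |

**Commands.** The judgment $\Gamma\vdash c\rightharpoonup c'$ produces a nondeterministic program with a cost counter $\mathbf v$, initially 0.

- Guards must have type $\mathtt{bool}$. The control structure and $\mathtt{skip}$ are kept.
- If $e$ has the type of $x$, then $x:=e$ is kept.
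- If $x:\mathtt{num}_*$ and $e:\mathtt{num}_d$, then $x:=e$ becomes $(x,\hat x):=(e,d)$. As in the appendix of [14], the update is simultaneous, and $[\![c]\!]_m$ also performs it on a memory with ghosts.
- The command $\eta:=\mathtt{Lap}\ r$ becomes $\mathtt{havoc}\ \eta;\ \mathbf v:=\mathbf v+|d_\eta|/r$, where $\mathtt{havoc}$ assigns an arbitrary value.
- A returned expression must have type $\mathtt{num}_0$ or $\mathtt{bool}$. We also allow lists of these, as the examples of [14] do.

**Related memories.** The *shift* of a value in $m$ depends on its type. It adds $[\![d]\!]_m$ at $\mathtt{num}_d$, adds the ghost at $\mathtt{num}_*$, acts entry by entry on lists, and fixes all other values.

We write $m\,\Gamma\,n$ if $n(x)$ is the shift of $m(x)$ for every normal variable $x$. For a set $S$ of memories, put

$$\Gamma S=\{n : m\,\Gamma\,n\text{ for some }m\in S\}.$$

Inputs $m,n$ are *adjacent* if $m\,\Gamma\,n$ and $m$ satisfies $\Psi$. The environment is *well formed*, written $\vdash\Gamma$, if shifting all variables, normal and random, while keeping the ghosts is an injective map on memories.

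**Side conditions.** The rules come with the following assumptions. Those about executions concern executions from inputs satisfying $\Psi$.

- **(S1)** The annotated distance of a normal variable mentions only immutable variables.
- **(S2)** Whenever an expression reads $\eta$, it has been sampled, and no variable in $d_\eta$ has been written since.
- **(S3)** The distance of a random variable mentions no other random variable.
- **(S4)** Throughout execution, $\Psi$ holds and the evaluated expressions are defined.
- **(S5)** Each sample $u$ and its distance $d$ satisfy $\mu_r(u)\le\exp(|d|/r)\,\mu_r(u+d)$.

Conditions S1, S2 and S4 are stated with the language in [14]. Condition S5 is the property of the noise that its proof assumes for all $u$ and $d$. It holds for discrete Laplace noise on any grid $h\mathbb Z$ containing the distances.

Condition S3 is not listed separately in [14]. It follows from the rule that a random variable has a single use, if a mention in another variable's type counts as a use. All examples in [14] satisfy it, and the original proof also relies on sampling leaving the other distances unchanged. Section 5.2 shows that S3 cannot simply be dropped.

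## 4. Soundness

Throughout this section, assume $\vdash\Gamma$ and S1–S5.

We first let each random variable remember its shift. A *state* $s$ is a memory together with the counter $\mathbf v$ and a new ghost $\hat\eta$ for each $\eta$.

**Definition 1 (Aligned memory).** The plain memory $A(s)$ is obtained from $s$ by shifting each normal variable and adding $s(\hat\eta)$ to each $\eta$.

By definition, the memory of $s$ is $\Gamma$-related to $A(s)$. Say that $s$ is *ready* for an expression $e$ if $\Psi$ holds in $s$, $e$ is defined in $s$, and $s(\hat\eta)=[\![d_\eta]\!]_s$ for each $\eta$ that $e$ reads.

**Definition 2 (Instrumented program).** Let $c^\dagger$ be $c'$ with each $\mathtt{havoc}\ \eta$ replaced by the original sampling command followed by $\hat\eta:=d_\eta$. By convention, $c^\dagger$ aborts instead of evaluating a source expression in a state that is not ready for it, or sampling in a state where S5 fails.

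By S2, S4 and S5, these aborts never occur from an input satisfying $\Psi$. They only allow Lemma 2 to range over all states. From such an input, the final memory of $c^\dagger$ is distributed as that of $c$, since $c$ reads neither $\mathbf v$ nor $\hat\eta$. Its final memory and counter are always a possible outcome of $c'$, since $\mathtt{havoc}$ can choose any sample.

The first lemma is the usual one for expressions, and has a counterpart in [14].

**Lemma 1 (Expressions).** *If $\Gamma\vdash e:\tau$ and $s$ is ready for $e$, then $[\![e]\!]_{A(s)}$ is the shift of $[\![e]\!]_s$ at type $\tau$.*

*Proof.* Induct on the typing derivation. Constants are unchanged. Variables follow from Definition 1 and readiness, and unpacking a star does not change the shift. For $\oplus$, use
$$(a_1+d_1)\oplus(a_2+d_2)=(a_1\oplus a_2)+(d_1\oplus d_2).$$
The operands of $\otimes$ and $\neg$ agree in $s$ and $A(s)$, so the results agree. For $\odot$, the value of $e_i$ in $A(s)$ is that of $e_i+d_i$ in $s$. Since $\Psi$ holds, the rule's premise gives the same truth value. For the last three forms, any index or guard agrees in $s$ and $A(s)$, and lists are shifted entry by entry. ∎

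We can now state the induction hypothesis.

**Definition 3 (Domination).** For $f\ge0$ on states and $g\ge0$ on plain memories, write $f\sqsubseteq g$ if

$$\exp(s(\mathbf v))\,f(s)\le g(A(s))\qquad\text{for every state }s.$$

**Lemma 2 (Preservation).** *If $\Gamma\vdash c\rightharpoonup c'$ and $f\sqsubseteq g$, then $\mathsf E_{c^\dagger}f\sqsubseteq\mathsf E_c\,g$.*

*Proof.* Induct on $c$, for all $f$ and $g$ at once. Fix $s$ and put $n=A(s)$. If $c^\dagger$ aborts immediately, the left side is 0, so suppose that it does not. The case $\mathtt{skip}$ is trivial.

- *Assignment.* The counter is unchanged. If $s$ steps to $s'$, then $n$ steps to $A(s')$. Indeed, Lemma 1 gives the assigned value, and by S1 no annotated distance of a normal variable changes. Apply $f\sqsubseteq g$ at $s'$.
- *Sequence.* Apply the induction hypothesis twice.
- *Conditional.* By Lemma 1, $s$ and $n$ select the same branch.
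- *Loop.* The claim holds for $w_0$, and hence for every $w_k$ by the previous two cases. Take the supremum over $k$.

It remains to treat $\eta:=\mathtt{Lap}\ r$. Let $d_u$ be the value of $d_\eta$ in $s[\eta\mapsto u]$. By S1 and S3, no other distance mentions $\eta$. So if two samples had the same value of $u+d_u$, they would give two memories with the same shift. Since $\vdash\Gamma$, the map $u\mapsto u+d_u$ is injective.

Drawing $u$ leads to a state $s_u$ with counter $s(\mathbf v)+|d_u|/r$ and with $A(s_u)=n[\eta\mapsto u+d_u]$. Using $f\sqsubseteq g$, then S5, then injectivity, we get

$$
\begin{aligned}
\exp(s(\mathbf v))\sum_u\mu_r(u)\,f(s_u)
&\le\sum_u\mu_r(u)\exp(-|d_u|/r)\;g(n[\eta\mapsto u+d_u])\\
&\le\sum_u\mu_r(u+d_u)\;g(n[\eta\mapsto u+d_u])\\
&\le\sum_z\mu_r(z)\;g(n[\eta\mapsto z]).
\end{aligned}
\tag{1}
$$

This is the required inequality. ∎

Both main theorems follow by choosing $f$ and $g$.

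**Theorem 1 (Soundness).** *Assume $\vdash\Gamma$, S1–S5 and $\Gamma\vdash c\rightharpoonup c'$. Let $m,n$ be adjacent, and let $S$ be a set of memories. If every execution of $c'$ from $m$ that ends in $S$ ends with $\mathbf v\le\epsilon$, then*

$$[\![c]\!]_m(S)\le\exp(\epsilon)\,[\![c]\!]_n(\Gamma S).$$

*Proof.* Extend $m$ to a state $s$ by setting $\mathbf v=0$ and $\hat\eta=n(\eta)-m(\eta)$, so that $A(s)=n$. Let $f$ be the indicator of the states with memory in $S$ and $\mathbf v\le\epsilon$. Let $g=\exp(\epsilon)\mathbf 1_{\Gamma S}$. Then $f\sqsubseteq g$, and the restriction $\mathbf v\le\epsilon$ discards no outcome in $S$. By Lemma 2,

$$[\![c]\!]_m(S)=\mathsf E_{c^\dagger}f(s)\le\mathsf E_c\,g(n)=\exp(\epsilon)\,[\![c]\!]_n(\Gamma S).\qquad∎$$

When $\epsilon$ bounds the cost of all terminating executions, this is the soundness theorem of [14]. When $S$ is a singleton, it is their point-wise lemma.

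**Theorem 2 (Privacy).** *Assume $\vdash\Gamma$, S1–S5 and $\Gamma\vdash(c;\mathtt{return}\ e)\rightharpoonup(c';\mathtt{return}\ e)$. If every terminating execution of $c'$ from an input satisfying $\Psi$ ends with $\mathbf v\le\epsilon$, then $c;\mathtt{return}\ e$ is $\epsilon$-differentially private.*

*Proof.* Take adjacent $m,n$, the state $s$ above, and an output set $V$. Let $f$ be the indicator of the states that are ready for $e$ and have $[\![e]\!]\in V$ and $\mathbf v\le\epsilon$. Let $g$ be $\exp(\epsilon)$ times the indicator of $[\![e]\!]\in V$. The shift at the return type is the identity, so Lemma 1 gives $f\sqsubseteq g$.

Every outcome of $c^\dagger$ from $s$ is ready for $e$ and has $\mathbf v\le\epsilon$. Hence the inequality $\mathsf E_{c^\dagger}f(s)\le\mathsf E_c\,g(n)$ of Lemma 2 is exactly the privacy inequality for $V$. ∎

Well-formedness and S3 were used only to show that $u\mapsto u+d_u$ is injective. Both can be replaced by that one condition at each sampling command.

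## 5. Case Studies

This section examines the scope of the theorems. Section 4 does not depend on it.

### 5.1 Continuous Laplace Noise

**Proposition 3.** *Let $\mathtt{Lap}\ r$ have density $\mu_r(u)=\exp(-|u|/r)/(2r)$ on $\mathbb R$, and let $\Psi$ be Borel. Suppose that each $d_\eta$ takes countably many values as $\eta$ varies with the rest of the memory fixed. Then Theorem 2 holds for Borel output sets, and S5 is automatic.*

*Proof.* Repeat Section 4 with Borel test functions and with integrals in place of sums. Condition S5 follows from the triangle inequality. Only the last step of (1) needs a new justification.

Partition $\mathbb R$ into countably many Borel sets $B_j$ on which $d_u$ equals a constant $t_j$. By injectivity, the sets $B_j+t_j$ are disjoint. For Borel $h\ge0$, therefore,

$$\int h(u+d_u)\,du=\sum_j\int_{B_j+t_j}h(z)\,dz\le\int h(z)\,dz.$$

Apply this to $h(z)=\mu_r(z)\,g(n[\eta\mapsto z])$. ∎

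In the Laplace examples of [14], each $d_\eta$ takes at most two values as $\eta$ varies.

### 5.2 Alignments That Merge or Contract

Consider the following program, in which a single command reads $\eta$:

$$\eta:=\mathtt{Lap}\ 10;\quad\mathtt{return}\ (\eta<0\ ?\ \mathtt{false}:\eta\le x).$$

Let $\Psi$ be $x=1$, and fix $0<\theta\le1$. Give $x$ the distance $-\theta$. Let $d_\eta$ be $-\theta\eta$ for $0\le\eta\le1$, and 0 elsewhere. Both comparisons type-check, and the cost is at most $1/10$. The program returns $\mathtt{true}$ when $\eta\in[0,1]$ on the first input, and when $\eta\in[0,1-\theta]$ on the second.

**Dropping S3.** Take $\theta=1$ and integer-valued random variables, with $\mu_{10}(u)\propto\exp(-|u|/10)$. The samples 0 and 1 are both aligned to 0. Add an unused random variable $\zeta$ with distance $\zeta+(\eta=1\,?\,1:0)$. The parity of the shifted $\zeta$ reveals whether $\eta=1$, so $\Gamma$ is injective.

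Every hypothesis of Theorem 2 except S3 now holds with $\epsilon=1/10$. Yet the two probabilities of $\mathtt{true}$ have ratio $1+\exp(-1/10)>1.9$, whereas $\exp(1/10)<1.2$.

**Continuous noise with injectivity alone.** Take continuous noise and $\theta=1/2$, without $\zeta$. The alignment is injective, but the ratio is $1+\exp(-1/20)>1.9$. So the continuous theorem needs a further hypothesis, such as the one in Proposition 3.

### 5.3 Random Variables in the Final Memory

The definition of the $\Gamma$-relation in [14] ranges over normal variables, as ours does. The surrounding discussion there sometimes shifts random variables as well.

Theorem 1 remains true if $\Gamma S$ also constrains each $\eta$ for which $\hat\eta=[\![d_\eta]\!]$ in every outcome. To see this, add these equations to the event indicated by $f$. This applies, for example, when the inputs are related on $\eta$ and $d_\eta$ mentions only $\eta$ and immutable variables.

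For arbitrary random variables the stronger statement is false. Start with $i=0$ and run

$$\eta:=\mathtt{Lap}\ r;\quad y:=q[i]+\eta;\quad i:=i+1,$$

where $y,i:\mathtt{num}_0$, $q:\mathtt{list}\ \mathtt{num}_*$ and $d_\eta=-\hat q[i]$. Every outcome, on either input, satisfies $y=q[0]+\eta$. Shifting a final memory adds $\hat q[0]$ to $q[0]$ but $-\hat q[1]$ to $\eta$. If $\hat q[0]\ne\hat q[1]$, the shifted memory has probability zero.

## 6. Related Work

**Type systems based on alignment.** The language, the main theorems and the expression lemma are due to Zhang and Kifer [14], whose proof is the closest to ours. Both proofs induct on commands, but they require different work.

| Step | Proof in [14] | This paper |
|---|---|---|
| Cost | Maximum over executions joining two memories | Current value of the counter |
| Sequence | Join maximizing executions, then reindex a sum over memories | Apply the hypothesis twice |
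| Loop | Induct on the iteration count, repeating the sequence argument | Supremum of the approximants |
| Events | Sum the point-wise bound and reindex again | Choose indicator functions |
| Injectivity | On whole memories, for sequences, loops and events | Once, on one sample |

ShadowDP [12] and CheckDP [13] prove soundness for richer systems with shadow executions, which we do not treat. Two devices used here already appear in CheckDP's program transformation: storing $\hat\eta$ at sampling time, and checking injectivity at each sampling command.

**Alignments of whole noise vectors.** Ding et al. [4] give a language-independent alignment lemma. It permits shifts that depend on later samples, which our argument does not. It assumes almost-sure termination, a sample count determined by the output, and countably many acyclic local alignments, so it does not directly give Theorem 2. Their general theorem also accounts for the change of variables that continuous noise requires, the issue illustrated in Section 5.2.

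**Couplings.** Approximate couplings support program logics that verify Sparse Vector [2, 3]. Albarghouthi and Hsu [1] let the cost of a coupling vary with the coupled samples, and prove soundness for terminating programs. Hsu [8] identifies sequential composition as the main difficulty for these variable couplings. In Lemma 2 that case is immediate.

**Expectation-based reasoning.** Our ingredients are standard elsewhere. Expectation transformers come from Kozen [9] and McIver and Morgan [10]. Relating distributions through pairs of test functions appears in the liftings of Sato [11] and Haselwarter et al. [7]. Exponential discounting by an adaptively accumulated privacy cost appears in the supermartingale analysis of Feldman and Zrnic [6]. Our contribution is to combine these ideas into an induction hypothesis for LightDP. We know of no earlier proof of its soundness in this form.

## 7. Conclusions and Future Work

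Under the side conditions of Section 3.3, the soundness of LightDP follows from a routine lemma on expressions and the three inequalities in (1).

Since the budget enters only through the final choice of test functions, Lemma 2 can be reused. For instance, if the cost bound is removed from Theorem 2, the same $f$ and $g$ give the privacy inequality with an additive term $\Pr[c^\dagger\text{ ends with }\mathbf v>\epsilon]$. This parallels the up-to-bad reasoning of [2]. We leave open whether a similarly short invariant covers shadow executions.

## References

[1] A. Albarghouthi and J. Hsu. Synthesizing coupling proofs of differential privacy. POPL, 2018. arXiv:1709.05361.

[2] G. Barthe, N. Fong, M. Gaboardi, B. Grégoire, J. Hsu, and P.-Y. Strub. Advanced probabilistic couplings for differential privacy. CCS, 2016. arXiv:1606.07143.

[3] G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu, and P.-Y. Strub. Proving differential privacy via probabilistic couplings. LICS, 2016. arXiv:1601.05047.

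[4] Z. Ding, Y. Wang, D. Zhang, and D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. PVLDB, 2019. arXiv:1904.12773. Extended version: arXiv:2012.01592.

[5] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[6] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.

[7] P. G. Haselwarter, K. H. Li, A. Aguirre, S. O. Gregersen, J. Tassarotti, and L. Birkedal. Approximate relational reasoning for higher-order probabilistic programs. POPL, 2025.

[8] J. Hsu. *Probabilistic Couplings for Probabilistic Reasoning*. PhD thesis, University of Pennsylvania, 2017. arXiv:1710.09951.

[9] D. Kozen. Semantics of probabilistic programs. JCSS, 1981; and A probabilistic PDL. JCSS, 1985.

[10] A. McIver and C. Morgan. *Abstraction, Refinement and Proof for Probabilistic Systems*. Springer, 2005.

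[11] T. Sato. Approximate relational Hoare logic for continuous random samplings. MFPS, 2016. arXiv:1603.01445.

[12] Y. Wang, Z. Ding, G. Wang, D. Kifer, and D. Zhang. Proving differential privacy with shadow execution. PLDI, 2019. arXiv:1903.12254.

[13] Y. Wang, Z. Ding, D. Kifer, and D. Zhang. CheckDP: An automated and integrated approach for proving differential privacy or finding precise counterexamples. CCS, 2020. arXiv:2008.07485.

[14] D. Zhang and D. Kifer. LightDP: Towards automating differential privacy proofs. POPL, 2017. arXiv:1607.08228.
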